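# A NEARLY LINEAR LOWER BOUND FOR INNER-OUTER GMRES WITH RANDOM RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** FGMRES-GMRES($m$) is the flexible GMRES method preconditioned by $m$ steps of GMRES. In exact arithmetic it runs for at most $n$ outer cycles on a system of order $n$. We show that this bound is nearly attained with a random right-hand side, on matrices for which plain restarting works. For each fixed $m\ge2$ and all large $n$, we construct a real, nonsymmetric, normal matrix with condition number $O(m)$. Restarted GMRES($m$) reduces every residual by a factor per cycle that is independent of $m$ and $n$. For a Gaussian right-hand side, with probability at least $1-1/n$, the relative residual of FGMRES-GMRES($m$) stays above an absolute constant for $c_mn/\log^5n$ cycles. Both facts survive every perturbation of the matrix of norm at most $n^{-3/2}$. For each fixed truncation length, a matrix from the same family makes the truncated method fail to converge, with probability tending to one as $n$ grows. No breakdown or inner stagnation is involved.

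**Key words.** inner-outer Krylov methods, flexible GMRES, truncation, stagnation, random right-hand side

**AMS subject classifications.** 65F10, 65F08

## 1. Introduction

Consider the solution of a real nonsingular system

$$Ax=b \tag{1.1}$$

of order $n$ by FGMRES [9], with $m$ steps of GMRES as the preconditioner. Simoncini and Szyld [11] studied such inner-outer methods through the growth of the sum of the inner Krylov subspaces. They concluded that the methods terminate within $n$ cycles, barring breakdown and inner stagnation, and they extended this conclusion to truncated outer iterations. In their experiments FGMRES-GMRES($m$) always needed fewer matrix-vector products than restarted GMRES($m$). They also proved that for $m=1$, without inner stagnation, the method coincides with full GMRES.

This suggests that the bound $n$ can be much improved whenever GMRES($m$) converges at a fixed rate, if not for every $b$, then at least for most. We show that this is false for every $m\ge2$.

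Some limitations of these methods are known. Güttel and Pearson [5] pointed out that growth of the inner subspaces does not imply convergence, and that the restarted method can be the faster one. The closest work is that of Güttel and Nyman [3]. They proved a sharp geometric bound for FGMRES when all inner residual norms are at most $1/2$, and showed that stagnation or breakdown can occur for larger tolerances. Their extremal matrix for inner GMRES [3, Theorem 4.2] is built from the given right-hand side. In [4] they obtained convergence when the preconditioners stay near a fixed one for which the preconditioned field of values excludes the origin. It is also known that a fixed GMRES polynomial can be a poor preconditioner; see, e.g., [7].

These results do not determine what happens when $b$ is drawn independently of $A$. The inner polynomial is recomputed at each cycle, so the iteration is nonlinear. If a slow orbit amplified perturbations by a fixed factor per cycle, noise of size $n^{-1/2}$ would destroy it in $O(\log n)$ cycles. We are not aware of an earlier lower bound for this method with random right-hand sides.

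We construct a slow orbit that is *stable*: the inner minimization removes most of any deviation from the unfavorable polynomial in one cycle. For fixed $m\ge2$, large $n$, and Gaussian $b$, this gives the following results with high probability.

- On a normal matrix with condition number $O(m)$, and on all matrices within $n^{-3/2}$ of it, FGMRES-GMRES($m$) needs more than $c_mn/\log^5n$ cycles to reach a certain absolute tolerance. Restarted GMRES($m$) needs $O(1)$ cycles (Theorem 8.2).
- If only the last $\ell$ outer vectors are kept, with $\ell$ fixed, there is a normal matrix with the same conditioning and restarted rate on which this tolerance is never reached (Theorem 8.3).

The matrices can be given a positive definite symmetric part if the tolerance is divided by $\sqrt m$. They are nonsymmetric. Our constants are far from optimized, and the results are asymptotic in $n$.

In section 2 we fix the notation, and in section 3 we build the matrices. Sections 4 and 5 study the response of the inner polynomial and of the outer basis to perturbations. Stagnation is proved in section 6, and truncated methods are treated in section 7. In section 8 we pass to random right-hand sides and discuss sharpness. We work in exact arithmetic, with zero initial guesses in the inner and outer iterations.

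## 2. General setup

Let $\beta=\|b\|$ and $w_1=b/\beta$. In cycle $k$, the inner iteration returns $z_k$ such that $Az_k$ is the orthogonal projection of $w_k$ onto $A\mathcal K_m(A,w_k)$. The *inner residual* is $w_k-Az_k$. The vector $Az_k$ is orthogonalized against the $w_j$ with $j\in J_k$, and then normalized to give $w_{k+1}$. A *breakdown* occurs if the vector to be normalized is zero.

In the untruncated method $J_k=\{1,\dots,k\}$. In the truncated method with window $\ell\ge1$ [10], [11], the set $J_k$ consists of the last $\min(k,\ell)$ of these indices. In both cases

$$AZ_k=W_{k+1}T_k,$$

and $x_k=Z_k\psi_k$, where $\psi_k$ minimizes $\|\beta e_1-T_k\psi\|$. Changing the signs of the $w_k$ does not affect $x_k$. Without breakdown there is a unique $\xi\in\mathbb R^{k+1}$ with $\xi_1=1$ and $\xi^TT_k=0$, and

$$r_k=b-Ax_k=\beta\,W_{k+1}\xi/\|\xi\|^2. \tag{2.1}$$

Our construction has parameters $\varepsilon$, $\rho$, and $N$. The symbols $C$ and $O(\cdot)$ involve absolute constants, independent of all three parameters and of $m$. The number $\varepsilon\le10^{-3}$ is fixed once, so that the finitely many quantities $C\varepsilon$ below are sufficiently small. The symbols $C_m$ and $O_m(\cdot)$ may depend on $m$, $\varepsilon$, and $\rho$, but not on $N$, $n$, $b$, or the cycle.

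## 3. A family of matrices with a slow orbit

Fix $\rho_0\in(1-\varepsilon,1)$ so close to 1 that

$$\chi:=\frac{|1+\varepsilon e^{i\varepsilon^4}|}{1+\varepsilon\rho_0}<1 .$$

Let $m\ge2$ and $\rho\in[\rho_0,1)$, and let $N\ge\varepsilon^{-4}$ be even. Denote by $\mathbb T$ the set of $N$th roots of unity, and by $\operatorname{avg}$ the mean over $\mathbb T$. The *gap* $\mathcal G=\{t\in\mathbb T:|\arg t|\le\varepsilon^4\}$ has at most $2\varepsilon^4N$ points. With $\omega=e^{2\pi i/m}$ and principal roots, put

$$\phi(\zeta)=\frac{\zeta^m-1}{\varepsilon},\qquad \zeta_a(t)=\omega^a(1+\varepsilon t)^{1/m},\qquad \zeta_*=(1+\varepsilon\rho)^{1/m},$$

where $a$ is taken modulo $m$. Thus $\phi(\zeta_a(t))=t$ and $\phi(\zeta_*)=\rho$.

Let $\Sigma$ consist of all points $\zeta_a(t)$, $t\in\mathbb T$, except the $\zeta_0(t)$ with $t\in\mathcal G$. Take any real normal matrix $B$ with spectrum $\Sigma$, and set

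$$A=\zeta_*I-B,\qquad Q=\phi(B). \tag{3.1}$$

Then $Q$ is orthogonal and $Q^N=I$. The gap is what makes the restarted method converge.

**Proposition 3.1.** *The matrix (3.1) satisfies $\|A\|\le3$ and $\kappa(A)\le3m/(1-\chi)$. There is a real polynomial $p$ of degree less than $m$ with $p(0)=1$ and $\|p(A)\|\le(3+\chi)/4$. If $1-\rho\le1/m$, then $A+A^T$ is positive definite.*

*Proof.* On $\Sigma$ we have $|\zeta_0(t)|\le\chi^{1/m}\zeta_*$, so $|\zeta_*-\zeta_0(t)|\ge(1-\chi)/m$. For $a\ne0$, the bound $|\omega^a-1|\ge4/m$ shows that $\zeta_a(t)$ is at distance at least $3/m$ from both 1 and $\zeta_*$. This gives the first assertion.

Let $S(\zeta)=\sum_{j<m}\zeta^j$ and $p(A)=S(B)/S(\zeta_*)$. For $a\ne0$ we have $|S(\zeta_a)|=\varepsilon/|\zeta_a-1|\le\varepsilon m/3$, whereas $S(\zeta_*)\ge m$. For $a=0$, Chebyshev's sum inequality and the bound $\chi^s\le1-s(1-\chi)$ on $[0,1]$ give

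$$\frac{|S(\zeta_0)|}{S(\zeta_*)}\le\frac1m\sum_{j<m}\chi^{j/m}\le1-\frac{1-\chi}4 .$$

Finally, let $1-\rho\le1/m$. For $a\neq0$ we have $|\zeta_a|\le e^{\varepsilon/m^2}\zeta_*$ and $|\arg\zeta_a|\ge\pi/m$. Since $\cos(\pi/m)\le e^{-\pi^2/(2m^2)}$, it follows that $\operatorname{Re}\zeta<\zeta_*$ on all of $\Sigma$. ∎

We next find a measure on $\Sigma$ for which $\phi$ is uniformly distributed on all of $\mathbb T$, despite the gap, and the GMRES polynomial is an affine function of $\phi$. Let $\mathbb P_m$ be the space of real polynomials of degree at most $m$. For $a\ne0$ let $\pi_a=m^{-2}|1-\omega^a|^{-2}$. Note that $\sum_{a\ne0}\pi_a\le1$.

**Lemma 3.2.** *There are weights $\mu_a(t)=\mu_{-a}(\bar t)\ge0$, with $\sum_a\mu_a(t)=1$ for each $t$, which have the following properties.*

(a) *For $t\in\mathcal G$, mass $1/2$ is placed at each of $a=1$ and $a=-1$. The two masses are added if $m=2$.*

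(b) *For $t\notin\mathcal G$ and $a\ne0$, we have $\mu_a(t)=\varepsilon^2\pi_a(1+O(\varepsilon))$.*

(c) *The probability measure $\mu$ on $\Sigma$ with mass $\mu_a(t)/N$ at $\zeta_a(t)$ satisfies*

$$\int g\,(1+\rho\bar\phi)\,d\mu=g(\zeta_*)\qquad\text{for all } g\in\mathbb P_m. \tag{3.2}$$

*Proof.* On $\mathcal G$ define the weights by (a). Off $\mathcal G$ we define them by

$$\sum_a\mu_a(t)\omega^{aj}=1-u(j/m)+(t-\bar t)\,v(j/m),\qquad 0\le j\le m, \tag{3.3}$$

where $u,v$ are real functions on $[0,1]$, to be chosen so that they vanish at both ends and satisfy $u(1-s)=u(s)$ and $v(1-s)=-v(s)$. The weights are then real, sum to one, and have the required symmetry.

Put $k(t,s)=(1+\varepsilon t)^s(1+\rho\bar t)$, and define three real functions of $s$:

$$I_0=\operatorname{avg}(1_{\mathcal G^c}k),\qquad I_1=\operatorname{avg}(1_{\mathcal G^c}(t-\bar t)k),\qquad I_2=\operatorname{avg}(1_{\mathcal G}k).$$

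For $g=\zeta^j$, condition (3.2) is the following equation at $s=j/m$:

$$I_0u-I_1v=f,\qquad f(s):=I_0(s)+I_2(s)\cos2\pi s-(1+\varepsilon\rho)^s. \tag{3.4}$$

The binomial series gives, in the norm of $C^2[0,1]$,

$$I_0=1+O(\varepsilon),\quad I_1=1+O(\varepsilon),\quad I_2=O(\varepsilon^4),\quad I_0+I_2=1+\varepsilon\rho s+O(\varepsilon^3).$$

The last remainder vanishes at $s=0$ and $s=1$. Hence $f(0)=f(1)=0$ and $f=\frac12\varepsilon^2s(1-s)+O(\varepsilon^3)$.

Solve (3.4) together with

$$I_0(1-s)u(s)+I_1(1-s)v(s)=f(1-s).$$

This $2\times2$ system has determinant $2+O(\varepsilon)$. Its unique solution has the required symmetries and end values. It satisfies $u=\frac12\varepsilon^2s(1-s)+O(\varepsilon^3)$ and $v=O(\varepsilon^3)$ in $C^2[0,1]$.

It remains to prove (b), which implies positivity off $\mathcal G$. For $h\in C^2[0,1]$ with $h(0)=h(1)=0$, let $\hat h_a=m^{-1}\sum_{j<m}h(j/m)\omega^{-aj}$. The cyclic second differences of the values $h(j/m)$ sum to zero, and all but one are bounded by $\|h''\|_\infty/m^2$. Their discrete Fourier coefficients are $-|1-\omega^a|^2\hat h_a$. Therefore $|\hat h_a|\le2\|h''\|_\infty\pi_a$ for $a\ne0$. For $h=s(1-s)$ the same computation gives $\hat h_a=-2\pi_a$. Inverting (3.3) now yields (b). ∎

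From now on we delete from $\Sigma$ the points of zero mass. This does not affect Proposition 3.1.

Call a real unit vector $b$ *$\eta$-balanced* if, for every $\zeta\in\Sigma$, the squared norm of its component in the corresponding eigenspace of $B$ lies between $(1-\eta)\mu(\{\zeta\})$ and $(1+\eta)\mu(\{\zeta\})$. Rescaling these components gives a real unit vector $b_0$ with spectral measure $\mu$ and $\|b-b_0\|\le\eta$. Put

$$v_k=Q^{k-1}b_0 .$$

Each $v_k$ has spectral measure $\mu$. The product $\langle v_j,v_k\rangle$ is 1 if $j\equiv k\pmod N$, and 0 otherwise.

The space $A\mathcal K_m(A,w)$ consists of the vectors $g(B)w$ with $g\in\mathbb P_m$ and $g(\zeta_*)=0$. By (3.2), the inner residual for $w_k=v_k$ is therefore $(v_k+\rho v_{k+1})/(1+\rho^2)$. It has norm $(1+\rho^2)^{-1/2}$, and

$$Az_k=\gamma_*(\rho v_k-v_{k+1}),\qquad \gamma_*=\rho/(1+\rho^2).$$

For $b=b_0$ the outer basis is thus $v_1,v_2,\dots$, and (2.1) gives

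$$\|r_k\|=\Big(\sum_{j=0}^k\rho^{2j}\Big)^{-1/2}\ge\sqrt{1-\rho^2},\qquad k<N. \tag{3.5}$$

The inner iteration has turned $A$ into a shifted version of the classical cyclic example of GMRES stagnation; cf. [1]. For lemniscates of GMRES polynomials see [8]. Following the spectral measure from cycle to cycle, as we do next, is a classical device in the study of restarted methods [2].

## 4. The inner polynomials

Give $\mathbb P_m$ the inner product of $L^2(\mu)$, which is real by symmetry. Let $\mathcal D$ be the orthogonal complement of $\{1,\phi\}$, with orthonormal basis $g_1,\dots,g_{m-1}$. By (3.2), the polynomials vanishing at $\zeta_*$ form the space $\operatorname{span}\{\rho-\phi\}\oplus\mathcal D$. For a function $F$ on $\Sigma$, put

$$(EF)(t)=\sum_a\mu_a(t)F(\zeta_a(t)),\qquad \|EF\|^2=\operatorname{avg}|EF|^2 .$$

**Lemma 4.1.** *For $g\in\mathbb P_m$, the coefficients of $g$ are $O_m(\|g\|)$. Moreover $\sum_i\|Eg_i\|^2\le C\varepsilon^2$, and for $g,g'\in\mathcal D$,*

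$$\Big|\int\bar\phi\, g\,\overline{g'}\,d\mu\Big|+\Big|\int\bar\phi\, g\,g'\,d\mu\Big|+\Big|\int\bar\phi^{\,2} g\,g'\,d\mu\Big|\le C\varepsilon\|g\|\|g'\|. \tag{4.1}$$

*Proof.* Write $g=c+(m/\varepsilon)(\zeta-1)h(\zeta)$ with $\deg h<m$. Put $h_a=h(\omega^a)$ and $L^2=|c|^2+\sum_a|h_a|^2$. By Parseval's identity, the vector $(h(\zeta_a(t)))_a$ differs from $(h_a)_a$ by $O(\varepsilon L)$.

Let $\tilde g(t)=(\sqrt{\mu_a(t)}\,g(\zeta_a(t)))_a\in\mathbb C^m$, so that $\|g\|^2=\operatorname{avg}\|\tilde g(t)\|^2$. For $t\notin\mathcal G$, Lemma 3.2(b) gives

$$\tilde g(t)=(c+h_0t)\,e+\tilde h+O(\varepsilon L). \tag{4.2}$$

Here $e$ is the coordinate vector for $a=0$, while $\tilde h_0=0$ and $\tilde h_a=h_a(\omega^a-1)/|\omega^a-1|$ for $a\ne0$. For $t\in\mathcal G$, Lemma 3.2(a) gives $\tilde g(t)=O(L/\varepsilon)$. Since $|\mathcal G|\le2\varepsilon^4N$, relation (4.2) holds on all of $\mathbb T$ in the mean square sense. In particular $\|g\|=(1+O(\varepsilon))L$, which proves the first assertion.

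In the same sense, 1 and $\phi$ correspond to $e+O(\varepsilon)$ and $te+O(\varepsilon)$. For $g\in\mathcal D$ we thus have $|c|+|h_0|=O(\varepsilon L)$. Consequently $\tilde g=\tilde h+O(\varepsilon\|g\|)$, both pointwise off $\mathcal G$ and in mean square on $\mathbb T$. Since $\tilde h$ does not depend on $t$ and $\operatorname{avg}t=\operatorname{avg}t^2=0$, we obtain (4.1).

Finally, $(Eg)(t)$ is the inner product of $\tilde g(t)$ with the unit vector $(\sqrt{\mu_a(t)})_a$, which equals $e+O(\varepsilon)$ off $\mathcal G$. Hence the functional $g\mapsto(Eg)(t)$ on $\mathcal D$ has norm $O(\varepsilon)$ off $\mathcal G$ and $O(1/\varepsilon)$ on $\mathcal G$. The sum $\sum_i|(Eg_i)(t)|^2$ is at most twice the square of this norm, and averaging completes the proof. ∎

We now apply the method to a real matrix $\tilde A$ with $\|\tilde A-A\|\le\tau$, and to an $\eta$-balanced vector $b$. If $w_k$ is close to $v_k$, its projection onto $A\mathcal K_m(A,w_k)$ can be written as

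$$\gamma_k\,(\rho-\phi-\delta_k)(B)\,w_k,\qquad \delta_k\in\mathcal D .$$

By the normal equations, $(\gamma_k,\delta_k)$ is a smooth function of the Gram matrix of $w_k,Bw_k,\dots,B^mw_k$. Its value for $w_k=v_k$ is $(\gamma_*,0)$. By the first assertion of Lemma 4.1, the size of the neighborhood and the bounds on the derivatives are independent of $N$ and $n$. In particular $\|\delta_1\|\le C_m\eta$.

Replacing $A$ by $\tilde A$ moves the projection by $O_m(\tau)$. Hence

$$\tilde Az_k=\gamma_k(\rho w_k-y_k),\qquad y_k=Qw_k+d_k,\qquad d_k=\delta_k(B)w_k+O_m(\tau). \tag{4.3}$$

Since $k\in J_k$, we may orthogonalize $y_k$ in place of $\tilde Az_k$:

$$h_{k+1,k}w_{k+1}=y_k-u_k,\qquad u_k=\sum_{j\in J_k}h_{jk}w_j,\qquad h_{jk}=\langle y_k,w_j\rangle,\qquad h_{k+1,k}=\|y_k-u_k\|. \tag{4.4}$$

We monitor the iteration with a finite list of real functions $F_i$ on $\Sigma$. The first $m-1$ are

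$$F_i=\operatorname{Re}\big((\rho^{-1}+\phi)\bar g_i\big).$$

The remaining ones are $\varepsilon(m+1)^{-1}\operatorname{Re}(\zeta^p\bar\zeta^q)$ for $0\le p,q\le m$. Each $F_i(B)$ is real symmetric with norm at most $C_m$. By Lemma 4.1,

$$\sum_i\|EF_i\|^2\le C\varepsilon^2. \tag{4.5}$$

Let $c_k$ be the vector with components $\langle F_i(B)y_k,u_k\rangle$, and let $|c_k|$ be its Euclidean norm.

**Lemma 4.2.** *There is $\theta_0\in(0,1)$, depending only on $m$ and $\rho$, such that if $\|w_k-v_k\|$, $\|u_k\|$, and $\tau$ are at most $\theta_0$, then $\|d_k\|\le2\|\delta_k\|+C_m\tau$ and*

$$\|\delta_{k+1}\|\le C\varepsilon\|\delta_k\|+3|c_k|+C_m(\|u_k\|^2+\tau). \tag{4.6}$$

*Proof.* Here $o(\cdot)$ refers to $\theta_0\to0$. The first bound follows from $\|\delta_k(B)w_k\|=(1+o(1))\|\delta_k\|$.

Let $M_i(w)=\langle F_i(B)w,w\rangle$. These numbers determine the Gram matrix above. The normal equations include

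$$\big\langle(1-\gamma\rho+\gamma\phi+\gamma\delta)(B)w,\;g_i(B)w\big\rangle=0,\qquad i<m.$$

Differentiate them with respect to the Gram matrix, at that of $\mu$. There $g_i$ is orthogonal to 1 and $\phi$, and $1-\gamma_*\rho=\gamma_*/\rho$. We obtain $\langle\dot\delta,g_i\rangle=-\dot M_i$. With $\Delta=M(w_{k+1})-M(w_k)$, it follows that

$$\delta_{k+1}-\delta_k=-\sum_{i<m}\Delta_ig_i+o(|\Delta|). \tag{4.7}$$

Since $\int\bar\phi\,\delta_k\,d\mu=0$, we have

$$h_{k+1,k}^2=\|y_k\|^2-\|u_k\|^2=1+o(\|\delta_k\|)+O_m(\|u_k\|^2+\tau).$$

Expand $\langle F_i(B)(y_k-u_k),y_k-u_k\rangle$, using the normality of $B$ and $|\phi|=1$ on $\Sigma$. For every $i$ this gives

$$\Delta_i=2\int F_i\operatorname{Re}(\bar\phi\,\delta_k)\,d\mu-2(c_k)_i+o(\|\delta_k\|)+O_m(\|u_k\|^2+\tau).$$

For $i<m$ the integral term equals

$$\langle\delta_k,g_i\rangle+\operatorname{Re}\int\big(\rho^{-1}\bar\phi\,\delta_k+\rho^{-1}\phi\,\bar\delta_k+\phi^2\bar\delta_k\big)\bar g_i\,d\mu .$$

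The first summand cancels $\delta_k$ in (4.7). By (4.1), the second summands form a vector of norm at most $C\varepsilon\|\delta_k\|$. This proves (4.6). ∎

Thus a deviation of the inner polynomial is contracted, except for the feedback $c_k$ from the outer orthogonalization. We need to control this feedback over about $N$ cycles.

## 5. The outer basis

Let $P_t$ be the spectral projector of $Q$ for $t\in\mathbb T$. For $x\in\mathbb R^n$, put $x(t)=\sqrt N P_tx$ and $\|x\|_\infty=\max_t\|x(t)\|$. Then

$$\|x\|^2=\operatorname{avg}\|x(t)\|^2,\qquad \|x\|\le\|x\|_\infty\le\sqrt N\|x\|,\qquad \|v_k\|_\infty=1 .$$

An $\eta$-balanced vector satisfies $|\|b(t)\|^2-1|\le\eta$ and $\|b-b_0\|_\infty\le\eta$.

Let $\mathcal T_j$ be the space of real polynomials in $t$ of degree less than $j$, with the mean square norm and the maximum norm over $\mathbb T$. Let $\Pi_j$ be the Fourier projection onto the frequencies $0,\dots,j-1$. For $j\le N$, its kernel $\sum_{i<j}t^i$ has mean modulus at most

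$$\Lambda=3\log N,$$

so $\|\Pi_j\|_\infty\le\Lambda$. Similarly, taking the upper triangular part of a matrix of order at most $N/2$ increases its spectral norm by a factor of at most $\Lambda$. To see this, average the conjugates of the matrix by $\operatorname{diag}(1,t,t^2,\dots)$ against the same kernel; cf. [6].

The next proof uses two known ideas. One is to regard a flexible process as an Arnoldi process for a modified matrix; see, e.g., [14]. The other is to treat orthogonal polynomials for a nearly constant weight by a perturbation argument in the maximum norm, as in Bernstein's method [12].

**Lemma 5.1.** *Let $b$ be $\eta$-balanced and $k\le N/2$. Suppose that $w_1=b,\dots,w_k$ are generated by (4.4) without truncation, where $y_l=Qw_l+d_l$ for arbitrary real vectors $d_l$. Put $S=\eta+\sum_{l\le k}\|d_l\|_\infty$ and $Y=[y_1,\dots,y_k]$. If $\Lambda^2S$ is below a suitable absolute constant, then $w_{k+1}$ exists, and*

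(a) *$\|w_l-v_l\|_\infty\le C\Lambda^2S$ for $l\le k+1$;*

(b) *every unit vector in $\mathcal R(W_{k+1})$ is within $CS$ of $\mathcal V=\operatorname{span}\{v_1,\dots,v_N\}$;*

(c) *$\|Y\|\le2$ and $\|Y^Tb\|\le C\big(\eta+\sum_{l\le k}\|d_l\|\big)$.*

*Proof.* For $f\in\mathbb R^n$ define $\Phi_fp=p(Q)f$. The map $\Phi_f$ is bounded by $\|f\|_\infty$ in both norms. Its adjoint sends $x$ to a Fourier projection of $t\mapsto\langle x(t),f(t)\rangle$. Hence $\|\Phi_f^*\|_\infty\le\Lambda\|f\|_\infty$.

Let $\tilde Q=Q+\sum_{l\le k}d_lw_l^T$, so that $\tilde Qw_l=y_l$. Define $K_j$ on $\mathcal T_j$ by $K_jp=p(\tilde Q)b$, and let $\Gamma_j=K_j^*K_j$. For $j\le k$, the range of $K_j$ is $\mathcal R(W_j)$. We show by induction on $j\le k+1$ that $w_j=K_jp_j$ for some $p_j\in\mathcal T_j$, and that

$$\|\Gamma_j-I\|_\infty\le C\Lambda^2S\le\tfrac14,\qquad \|p_j-t^{j-1}\|_\infty\le C\Lambda^2S\le\tfrac14. \tag{5.1}$$

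The case $j=1$ is trivial. The induction step will use only the bounds $1/4$, so the constants do not accumulate.

Assume (5.1) up to some $j\le k$. For $l\le j$, put $q_l=K_j^*w_l=\Gamma_jp_l$. Then $\|q_l\|_\infty\le2$. The identity

$$\tilde Q^ib=Q^ib+\sum_{s<i}Q^{i-1-s}(\tilde Q-Q)\tilde Q^sb$$

gives

$$K_{j+1}=\Phi_b+X,\qquad X=\sum_{l\le j}\Phi_{d_l}R_l,\qquad R_lp=\Pi_j(\bar t\,\bar q_l\,p). \tag{5.2}$$

No aliasing occurs here, because $2j\le N$. We have $\|R_l\|\le2$ and $R_l^*p=\Pi_{j+1}(tq_lp)$. Therefore

$$\|X\|\le2S,\qquad \|X\|_\infty\le2\Lambda S,\qquad \|X^*\|_\infty\le2\Lambda^2S .$$

Also $\|\Phi_b^*\Phi_b-I\|_\infty\le\Lambda\eta$. Expanding $\Gamma_{j+1}$ now gives the first bound in (5.1).

By the Neumann series, $p=\Gamma_{j+1}^{-1}t^j$ satisfies $\|p-t^j\|_\infty\le C\Lambda^2S$. The vector $K_{j+1}p$ lies in $\operatorname{span}\{w_1,\dots,w_j,y_j\}$ and is orthogonal to $\mathcal R(W_j)$. Its squared norm is $\langle p,t^j\rangle=1+O(\Lambda^2S)$. Its inner product with $y_j=K_{j+1}(tp_j)$ is the leading coefficient of $p_j$, which is positive. So there is no breakdown, and normalizing $K_{j+1}p$ gives $w_{j+1}$. This completes the induction.

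Part (a) follows from (5.1) and (5.2). Part (b) follows from $\|K_{k+1}-\Phi_{b_0}\|\le3S$, since $\Phi_{b_0}$ is an isometry into $\mathcal V$.

For (c), we have $\|Y\|\le1+S$ and $\mathcal R(Y)=K_{k+1}(t\mathcal T_k)$. If $p\in t\mathcal T_k$, then $\operatorname{avg}p=0$, and (5.2) yields

$$|\langle K_{k+1}p,b\rangle|\le\eta\|p\|+\sum_l\|R_lp\|\,\|d_l\|\,\|b\|_\infty\le\Big(\eta+4\sum_l\|d_l\|\Big)\|p\| .$$

Since $\|p\|\le2\|K_{k+1}p\|$, this proves (c). ∎

## 6. Stagnation without breakdown

We can now prove that the slow orbit is stable.

**Theorem 6.1.** *For each $m\ge2$ and $\rho\in[\rho_0,1)$ there is $\theta>0$, independent of $N$ and $n$, with the following property. Let $b$ be $\eta$-balanced and let $\tilde A$ be real, where*

$$0<\eta\le\theta^2/\log^2N,\qquad \|\tilde A-A\|\le\eta N^{-3/2}.$$

*Then FGMRES-GMRES($m$) for $\tilde Ax=b$ does not break down in the first $N/2$ cycles. In these cycles all inner residual norms are at most $(1+\rho^4)^{-1/2}<0.71$, and*

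$$\|r_k\|\ge\tfrac12\sqrt{1-\rho^2}.$$

*Proof.* In this proof $o(1)$ tends to zero with $\theta$, uniformly in $N$, $n$, and all indices. Put $\tau=\eta N^{-3/2}$ and

$$\sigma_k=\eta+\sum_{l\le k}\|\delta_l\|.$$

We prove by induction that $\sigma_k\le\eta/\theta$ and that $\|w_l-v_l\|_\infty\le\theta_0$ for $l\le k$. This holds for $k=1$, because $\sigma_1\le C_m\eta$. Assume it for some $k\le N/2$.

*The basis.* By (4.3), $\|d_l\|_\infty\le C_m(\|\delta_l\|+\sqrt N\tau)$. Hence $\Lambda^2S\le C_m\Lambda^2\sigma_k=o(1)$, and Lemma 5.1 applies. It gives $\|w_l-v_l\|_\infty=o(1)$ for $l\le k+1$. For $l\le k$ we thus have

$$y_l=v_{l+1}+o(1)=w_{l+1}+o(1),\qquad u_l=o(1),\qquad h_{l+1,l}=1+o(1).$$

So Lemma 4.2 applies to these cycles, and

$$D:=\eta+\sum_{l\le k}\|d_l\|\le2\sigma_k+C_m\eta .$$

*The orthogonalization coefficients.* By Lemma 5.1(c), the row $(h_{1l})_l$ has norm at most $CD$. For $2\le j\le l$, relation (4.4) and $\langle Qw_l,Qw_{j-1}\rangle=0$ give

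$$h_{j,j-1}h_{jl}=\langle d_l,Qw_{j-1}\rangle+\langle y_l,d_{j-1}\rangle-\langle y_l,u_{j-1}\rangle. \tag{6.1}$$

For fixed $l$, the first terms form a vector of norm at most $\|d_l\|$. For fixed $j$, the second terms form a vector of norm at most $2\|d_{j-1}\|$. The inner product in the third term equals $\langle u_l,u_{j-1}\rangle$.

With $U_i^2=\sum_{l\le i}\|u_l\|^2$, it follows that $U_i\le CD+2U_i^2$ for $i\le k$. We have $U_0=0$, $D=o(1)$, and $U_i-U_{i-1}=o(1)$. Induction on $i$ therefore gives first $U_i\le1/4$ and then $U_i\le2CD$. Thus

$$U_k\le CD. \tag{6.2}$$

*The feedback.* Let $G_{jl}$ be the vector with components $\langle F_i(B)y_l,w_j\rangle$, so that $c_l=\sum_{j\le l}h_{jl}G_{jl}$. The projection of $F_i(B)v_j$ onto $\mathcal V$ has norm $\|EF_i\|$. By Lemma 5.1(b),

$$\|W_{k+1}^TF_i(B)x\|\le\|EF_i\|+o(1)\qquad\text{for } x=y_l \text{ or } x=w_j .$$

Also $\|Y^Tx\|\le2\|W_{k+1}^Tx\|$ for all $x$. From (4.5) we obtain

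$$\sum_j|G_{jl}|^2\le C\varepsilon^2\ \text{ for each } l,\qquad \sum_l|G_{jl}|^2\le C\varepsilon^2\ \text{ for each } j. \tag{6.3}$$

Insert (6.1) into $\sum_l|c_l|$. For the first terms of (6.1), use the Cauchy–Schwarz inequality in $j$. For the second terms, and for the row $j=1$, use it in $l$. By (6.3), these contributions total at most $C\varepsilon D$.

For each component $i$, the third terms contribute at most

$$\sum_l\|u_l\|\,\Big\|\sum_{2\le j\le l}(G_{jl})_i\,\frac{u_{j-1}}{h_{j,j-1}}\Big\|\le2U_k^2\,\Lambda\,\|W_k^TF_i(B)Y\|,$$

by the bound on triangular truncation. Consequently

$$\sum_{l\le k}|c_l|\le C\varepsilon D+C_m\Lambda D^2 .$$

Summing (4.6) over $l\le k$, and using $\Lambda\sigma_k=o(1)$, we find

$$\sigma_{k+1}\le C_m\eta+C\varepsilon\sigma_k+C_m\Lambda\sigma_k^2\le C_m\eta+\tfrac12\sigma_k\le\eta/\theta$$

for small $\theta$. This completes the induction.

*The residual.* Let $H=(h_{jl})\in\mathbb R^{(k+1)\times k}$. Let $I_+$ and $I_-$ be the identity of order $k$ with a zero row appended at the bottom and at the top, respectively. By (4.3),

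$$T_k=(\rho I_+-H)\operatorname{diag}(\gamma_1,\dots,\gamma_k).$$

By (6.2) and $h_{l+1,l}=1+o(1)$, we have $\|H-I_-\|=o(1)$. The smallest singular value of $\rho I_+-I_-$ is at least $1-\rho$. Hence the distance from $e_1$ to $\mathcal R(T_k)$, which is $\|r_k\|$, differs by $o(1)$ from the value in (3.5). Finally, the inner residual norms equal $(1+\rho^2)^{-1/2}+o(1)$. ∎

## 7. Truncated methods

In [11, section 8], orthogonalization against the last outer vector alone is said to suffice for finite termination. The next result shows that no fixed window guarantees even convergence. The hypothesis of [11] that consecutive outer vectors be independent is satisfied here, since they are orthogonal.

**Theorem 7.1.** *Let $m\ge2$, $\ell\ge1$, $\rho\in[\rho_0,1)$, and $N>2\ell+1$. There is $\eta>0$, independent of $n$, such that for every $\eta$-balanced $b$ the truncated method with window $\ell$, applied to the matrix (3.1), never breaks down. All its inner residual norms are at most $(1+\rho^4)^{-1/2}$, and*

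$$\|r_k\|\ge\tfrac12\sqrt{1-\rho^2}\qquad\text{for all } k.$$

*Proof.* Now $\tau=0$, and $o(1)$ refers to $\eta\to0$, uniformly in the cycle. Constants in $O'(\cdot)$ may depend on $m$, $\rho$, and $\ell$. Define $\sigma_k$ as before, and put $\nu_k=\sum_{l\le k}\|u_l\|$. We prove by induction that $\sigma_k+\nu_k\le\sqrt\eta$.

The first $\ell$ cycles depend smoothly on $b$, and for $b=b_0$ they have $\delta_l=0$ and $u_l=0$. Hence $\sigma_\ell+\nu_\ell=O'(\eta)$.

Assume the claim for some $k\ge\ell$. From

$$\|w_{l+1}-Qw_l\|\le C_m(\|\delta_l\|+\|u_l\|)$$

we obtain $w_l=v_l+o(1)$, and then $y_l=v_{l+1}+o(1)$, for all $l\le k+1$.

Any $\ell+1$ consecutive outer vectors are orthonormal. So (6.1) remains valid for $\ell<l\le k+1$ and $j\in J_l$. In that identity, $u_{j-1}$ is a combination of orthonormal vectors $w_i$ with $2\le l+1-i\le2\ell<N$. Its last term is therefore $o(\|u_{j-1}\|)$. Summing gives $\nu_{k+1}\le O'(\sigma_{k+1})+o(\nu_k)$, and so

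$$\nu_{k+1}=O'(\sigma_{k+1}). \tag{7.1}$$

The bounds (6.3) hold for sums restricted to $j\in J_l$. Indeed, each such sum has at most $\ell$ terms, and up to $o(1)$ these involve distinct Fourier coefficients of the functions $EF_i$. Moreover, any $\ell$ consecutive vectors $y_l$ are orthonormal up to $o(1)$. The two Cauchy–Schwarz estimates of section 6 thus apply, and they yield

$$\sum_{l\le k}|c_l|\le O'(\eta)+C\varepsilon\sigma_k+o(\nu_k).$$

Summing (4.6) and using (7.1), we get $\sigma_{k+1}\le O'(\eta)+\frac12\sigma_{k+1}$. Hence $\sigma_{k+1}+\nu_{k+1}=O'(\eta)\le\sqrt\eta$, which completes the induction.

The vector $\xi$ of (2.1) satisfies

$$h_{l+1,l}\,\xi_{l+1}=\rho\,\xi_l-\sum_{j\in J_l}h_{jl}\,\xi_j,$$

where $h_{l+1,l}=1+o(1)$, and $h_{jl}=o(1)$ for $j\in J_l$. By induction, $|\xi_l|\le((1+\rho)/2)^{l-1}$ for small $\eta$. Also $\xi_l\to\rho^{l-1}$ for each fixed $l$. Therefore $\sum_l|\xi_l-\rho^{l-1}|=o(1)$, and

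$$r_k=\frac{\sum_{j=0}^k\rho^jv_{j+1}}{\sum_{j=0}^k\rho^{2j}}+o(1).$$

All products $\langle v_i,v_j\rangle$ are nonnegative, so $\|r_k\|\ge\sqrt{1-\rho^2}-o(1)$. The bound on the inner residuals follows from $w_l=v_l+o(1)$. ∎

## 8. Comparison with restarted methods

It remains to choose the multiplicities of the eigenvalues so that a random vector is balanced.

**Lemma 8.1.** *Let $0<\eta<1$ and $n\eta/N\ge C_m$. The matrix $B$ can be chosen of order $n$ so that, for a standard Gaussian $b\in\mathbb R^n$, the vector $b/\|b\|$ is $\eta$-balanced with probability at least*

$$1-4mN\exp\big(-n\eta^2/(C_mN)\big).$$

*Proof.* By Lemma 3.2, every mass of $\mu$ is at least $1/(C_mN)$. Choose multiplicities within 2 of $n\mu(\{\zeta\})$, equal at conjugate points and summing to $n$. To do so, round down and then distribute the remainder, adjusting the parity at the real point $\zeta_0(-1)$. The relative rounding errors are at most $\eta/8$.

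The squared norm of the component of $b$ for a real eigenvalue, or for a conjugate pair, is a chi-square variable. The two members of a pair carry equal weights. A chi-square variable with $d$ degrees of freedom differs from $d$ by more than $\eta d/8$ with probability at most $2e^{-d\eta^2/512}$. Apply this bound to these at most $mN$ variables and to $\|b\|^2$. ∎

We now state the main result.

**Theorem 8.2.** *There are absolute constants $\kappa_1$, $c_*>0$, and $\vartheta<1$ with the following property. For every $m\ge2$ there is $c_m>0$ such that, for all sufficiently large $n$, there are a real normal matrix $A$ of order $n$, with $\|A\|\le3$ and $\kappa(A)\le\kappa_1m$, and a set $\Omega\subset\mathbb R^n$ of standard Gaussian measure at least $1-1/n$. For every real $\tilde A$ with $\|\tilde A-A\|\le n^{-3/2}$, the following hold for $\tilde Ax=b$.*

(a) *For every $b$, the residual of restarted GMRES($m$) after $k$ cycles has norm at most $\vartheta^k\|b\|$.*

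(b) *For every $b\in\Omega$, FGMRES-GMRES($m$) satisfies*

$$\|r_k\|\ge c_*\|b\|\qquad\text{for all } k\le c_m\,n/\log^5n .$$

*In these cycles there is no breakdown, and all inner residual norms are below $0.71$.*

*The matrix $A$ can also be chosen with $A+A^T$ positive definite, if $c_*$ is replaced by $c_*/\sqrt m$.*

*Proof.* Put $\kappa_1=3/(1-\chi)$, $\vartheta=(7+\chi)/8$, and $c_*=\frac12\sqrt{1-\rho_0}$. Take $\rho=\rho_0$. For the last assertion take $\rho=\max(\rho_0,1-1/m)$ instead, so that $1-\rho^2\ge(1-\rho_0)/m$.

With $\theta$ from Theorem 6.1, let

$$\eta=\theta^2/\log^2n,\qquad N=2\lceil c_mn/\log^5n\rceil .$$

For large $n$ we have $n\eta^2/N\ge\theta^4\log n/(3c_m)$. If $c_m$ is small enough, Lemma 8.1 thus gives a balanced vector with probability at least $1-1/n$. Also $N\le n$ and $n^{-3/2}\le\eta N^{-3/2}$ for large $n$. Hence Theorem 6.1 gives (b).

The polynomial of Proposition 3.1 satisfies $\|p(\tilde A)\|\le(3+\chi)/4+C_mn^{-3/2}\le\vartheta$, which gives (a). The same proposition supplies the other properties of $A$. ∎

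**Theorem 8.3.** *Let $m\ge2$ and $\ell\ge1$. There is $c>0$ such that, for all sufficiently large $n$, some real normal matrix $A$ of order $n$ with $\kappa(A)\le\kappa_1m$ has the following properties.*

(a) *Restarted GMRES($m$) reduces every residual by at least the factor $\vartheta$ in each cycle.*

(b) *For a standard Gaussian $b$, with probability at least $1-e^{-cn}$, truncated FGMRES-GMRES($m$) with window $\ell$ never breaks down, has all inner residual norms below $0.71$, and satisfies $\|r_k\|\ge c_*\|b\|$ for all $k$.*

*Again $A+A^T$ can be made positive definite if $c_*$ is replaced by $c_*/\sqrt m$.*

*Proof.* Choose $\rho$ as above. Fix $N$ and $\eta$ as in Theorem 7.1, and apply Lemma 8.1 and Proposition 3.1. ∎

We add three comments on Theorem 8.2. First, the untruncated method produces at most $n$ orthonormal vectors. For fixed $m$, the length of the plateau is therefore optimal up to a factor of order $\log^5n$.

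Second, the polynomial bound behind part (a) also applies to full GMRES, with $m$ steps counted as one cycle, and to GMRESR [13] with $m$ inner GMRES steps. These methods reach the tolerance $c_*$ with $O(m)$ matrix-vector products.

Third, the admissible perturbation of $A$ has to decrease like a power of $n$. Rounding the eigenvalues of a normal matrix of norm at most 3 to a grid of mesh $\tau\le1$ leaves $O(\tau^{-2})$ distinct values. The outer process then stops within that many cycles.

The orders of magnitude of the other quantities are constrained as follows.

**Proposition 8.4.** (a) *If $A$ is normal, $A+A^T$ is positive definite, and $\kappa(A)\le\lfloor m/2\rfloor/16$, then untruncated FGMRES-GMRES($m$) satisfies $\|r_k\|\le2^{-k/2}\|b\|$ for every $b$.*

(b) *For any nonsingular $A$, if all inner residual norms are at most $\alpha<1/\sqrt2$, then the truncated method with window $\ell=1$ converges.*

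*Proof.* (a) Scale $A$ so that $\|A\|=1$, and let

$$p(x)=1-\frac x2+\frac{x^2}4=\frac{1+x^3/8}{1+x/2}.$$

For real $|y|\le1$ we have $|p(iy)|^2=1-y^2/4+y^4/16\le1$. The quotient form gives $|p|\le1$ on the right half of the unit circle. Thus $|p|\le1$ on the right half-disc, where also $|1-p(x)|\ge|x|/4$.

With $j=\lfloor m/2\rfloor$, the polynomial $j^{-1}\sum_{i<j}p^i$ has degree at most $m$ and value 1 at the origin. On the spectrum of $A$ it is bounded by $8\kappa(A)/j\le1/2$. So all inner residual norms are at most $1/2$. Under this condition $\|r_k\|\le\|r_{k-1}\|/\sqrt2$, by [3, Lemma 3.3 and its proof].

(b) Let $\alpha_k$ be the $k$th inner residual norm. The matrix $T_k$ is bidiagonal, with $t_{kk}=1-\alpha_k^2$ and $|t_{k+1,k}|=\alpha_k\sqrt{1-\alpha_k^2}$. If some $\alpha_k$ vanishes, the exact solution is found. Otherwise $|\xi_{k+1}|\ge(\sqrt{1-\alpha^2}/\alpha)^k$, and (2.1) gives $\|r_k\|\le\beta\sqrt{k+1}/|\xi_{k+1}|\to0$. ∎

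By (a), a condition number of order $m$ is the smallest possible for our lower bound among normal matrices with positive definite symmetric part. By (b) and Theorem 7.1 with $\rho\to1$, the number $1/\sqrt2$ is the exact threshold for the inner tolerance when $\ell=1$, for every $m\ge2$.

## 9. Conclusion

For every fixed $m\ge2$, uniform geometric convergence of restarted GMRES($m$) does not improve the bound of $n$ cycles for FGMRES-GMRES($m$) by more than a polylogarithmic factor. This remains true for normal matrices of bounded condition number and for random right-hand sides. With a fixed truncation window the stagnation can be permanent. The mechanism is a stable inner polynomial that wraps the spectrum around the origin.

We do not know whether the factor $\log^5n$ can be removed. It also remains open whether a plateau of polynomial length can occur, with a random right-hand side, for symmetric positive definite matrices of bounded condition number.
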